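# Perturbation Analysis at Constant SNR of a Semi-Algebraic CP Decomposition of Non-Orthogonal and Overcomplete 3-D Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order analyses of the Canonical Polyadic (CP) decomposition describe a fixed tensor as the SNR tends to infinity. In this work, we determine how much SNR is needed when the number $K$ of slices is fixed and the rank $d$ grows with the slice size $M$. We construct a polynomial-time semi-algebraic estimator and bound the error of each column in closed form, at every level of Gaussian noise. For two well-conditioned, non-orthogonal factor matrices and arbitrary directions in the third mode, the bound is minimax optimal up to a constant, except for a logarithm in the nearest-neighbor term. For random directions, three complex slices give a relative mean square factor error of order $1/\mathrm{SNR}$ as $d\to\infty$. With two slices, every estimator needs an SNR of order $\log d$. The analysis also covers tensors that are underdetermined in all three modes. With Gaussian factors and even $K\ge4$, the error is of order $1/\mathrm{SNR}$ for every rank ratio $d/M<2K/(K+2)$.

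**Index Terms:** Perturbation analysis, CP decomposition, Koszul flattening, Cramér–Rao bound, tensor signal processing.

## I. Introduction

The CP decomposition writes a tensor as a sum of rank-one components. It is useful in signal processing because these components can be identified even if they are not orthogonal, and even if there are more of them than sensors. Measured tensors are noisy, so the components have to be estimated.

Semi-algebraic methods reduce this task to matrix problems. A prominent example is SECSI [2], which, like [3], relies on simultaneous diagonalization. Cheema *et al.* [1] derived the relative mean square factor error (rMSFE) of SECSI to first order in the noise and used it to select among the estimates. The corresponding Cramér–Rao bounds are given in [4]. First-order sensitivity also distinguishes between numbers of slices. The average condition number is infinite for real tensors with two slices, and there is evidence that it is finite for three [5].

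These results do not tell us at which SNR the first-order accuracy becomes attainable. Guarantees at finite noise [6]–[8] require the norm of the noise to be smaller than the separation of the generalized eigenvalues. For $d$ random directions in $\mathbb C^K$, this calls for an SNR of at least order $d^{1/(K-1)}$. No guarantee that uses only the norm of the noise can avoid this (Section V-B).

For ranks above all three dimensions, Koiran [9] reaches rank $4M/3$ with four slices, and Kothari, Moitra, and Wein [10] reach $(2-\epsilon)M$ with sufficiently many. Both results concern noiseless tensors. Noise-tolerant overcomplete methods such as [11] rely on near-orthogonality in all modes, which is impossible for fixed $K$. To our knowledge, no published method recovers the factors at a bounded SNR when $K$ is fixed and $d\asymp M$.

In this work, we prove three results.

1. For non-orthogonal factors, each column can be estimated with essentially its first-order error at every SNR (Theorems 2 and 3).
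2. The overcomplete ranks just mentioned can be approached at constant SNR, with an error of order $1/\mathrm{SNR}$ (Theorem 4).
3. Three slices permit recovery at constant SNR, whereas the threshold for a matrix pencil is of order $\log d$ (Theorem 4).

In these regimes, the noise exceeds the eigenvalue gaps by a power of $d$. The error of a preliminary whitening would do the same. We therefore use the range of a Koszul flattening, which carries an exact algebraic structure without orthogonality and without a pivot slice.

Several ingredients come from earlier work. Koszul flattenings are due to [12], and their ranges are used for decomposition in [10]. Locating joint eigenvalues by a Koszul complex or a Dirac operator goes back to [13], [14]. Our second localizing matrix is of the MUSIC type [15]. The stability of eigenvalues under non-Hermitian noise is studied in [16] and exploited for estimation in [17]. The splitting of one Gaussian observation into two is used in [18]. Our lower bound adapts the argument of Mermin and Wagner [19].

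Section II gives the data model and Section III the perturbation analysis. The estimator is defined in Section IV, and its error is bounded in Section V. Extensions and conclusions follow in Sections VI and VII. The proofs are in the appendices.

*Notation:* The superscripts $*$, $\mathrm T$, and $\mathrm H$ denote conjugation, transposition, and conjugate transposition. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The sine of the angle between two complex lines is the metric
$$\rho(x,y)=\Big(1-\frac{|x^{\mathrm H}y|^2}{\|x\|^2\|y\|^2}\Big)^{1/2},$$
and we set $\rho(0,y)=1$. Constants, including those in $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on $K$ and on the parameter $\kappa$ introduced below.

## II. Data Model

We observe a tensor $\mathcal X=\mathcal X_0+\mathcal N\in\mathbb C^{M_1\times M_2\times K}$ with slices
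$$X_k=\sum_{j=1}^d c_j(k)\,a_jb_j^{\mathrm T}+N_k,\qquad k=1,\dots,K,$$
where $K,d\ge2$. The factor matrices $A,B,C$ have columns $a_j,b_j,c_j$, with $\|c_j\|=1$. The noise entries are independent $\mathcal{CN}(0,\sigma^2)$ variables. Put
$$M=\max(M_1,M_2),\quad L=\max\big(3,\log\tfrac1\sigma\big),\quad \rho_{ij}=\rho(c_i,c_j),\quad g_i=\min_{j\ne i}\rho_{ij}.$$

As in [1], the rMSFE of $\hat A$ is $\mathbb E\inf_P\|A-\hat AP\|_{\mathrm F}^2/\|A\|_{\mathrm F}^2$, where $P$ ranges over the monomial matrices. The TrMSFE is the sum over the three factors. Our benchmark for column $i$ is
$$\varepsilon_i=\sigma^2\Big(M+\sum_{j\ne i}\rho_{ij}^{-2}\Big).\tag{1}$$
For orthonormal $A,B$ and $M_1=M$, this is the order of the Cramér–Rao bound on the squared angular error of $a_i$ [4, Theorem 7].

Let $\Lambda=\bigoplus_{q=0}^K\Lambda^q$ be the exterior algebra of $\mathbb C^K$ with its standard inner product, and let $E(x)\omega=x\wedge\omega$. For a unit vector $x$, the map $E(x)$ is a partial isometry whose range and kernel both equal $x\wedge\Lambda$. We denote the orthogonal projector onto this subspace by $P_x$. Thus $\|(I-P_x)\omega\|=\|x\wedge\omega\|$.

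The Koszul flattening is
$$\mathcal K(\mathcal X)=\sum_{k=1}^K E(e_k)\otimes X_k .$$
On the orthogonal direct sum $\bigoplus_{j=1}^d(c_j\wedge\Lambda^{q-1})$, define
$$\Phi_q(\omega_j)_j=\sum_j\omega_j\otimes a_j,\qquad \Psi_q(\omega_j)_j=\sum_jE(c_j)^{\mathrm H}\omega_j\otimes b_j^*.$$
The block of $\mathcal K(\mathcal X_0)$ from degree $q-1$ to degree $q$ equals $\Phi_q\Psi_q^{\mathrm H}$. We call a map *$\kappa$-conditioned* if it is injective and its singular values lie in $[1/\kappa,\kappa]$. We consider two cases.

**Case I.** $A$ and $B$ are $\kappa$-conditioned. Then so are all $\Phi_q$ and $\Psi_q$. We set $\alpha=1$ and $\mu=2^{K-1}$.

**Case II.** For some $1\le p\le K-1$, the maps $\Phi_p$, $\Phi_{p+1}$, and $\Psi_p$ are $\kappa$-conditioned. This allows $d>M$. We set $\alpha=2$ and $\mu=1$.

In both cases $d\lesssim M$ and $\|a_j\|\asymp\|b_j\|\asymp1$. Moreover, $\|A\|\lesssim1$, as we see by taking the partial trace of $\Phi_p\Phi_p^{\mathrm H}=\sum_jP_{c_j}\otimes a_ja_j^{\mathrm H}$ over $\Lambda^p$. The estimator is given $\sigma$, $\kappa$, $d$, and, in Case II, $p$.

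## III. Non-Asymptotic Perturbation Analysis

### A. The Truncated Flattening

Draw an independent copy $\mathcal N^+$ of the noise and form
$$\mathcal X'=\mathcal X+\mathcal N^+,\qquad \mathcal X''=\mathcal X-\mathcal N^+.$$
Their noise tensors $\mathcal N'$ and $\mathcal N''$ are independent, with entries $\mathcal{CN}(0,2\sigma^2)$.

Let $\varrho=1/(2\kappa^2)$. Let $\Pi$ be the spectral projector of the non-Hermitian matrix $\mathcal K(\mathcal X')\mathcal K(\mathcal X'')^{\mathrm H}$ for its eigenvalues of modulus greater than $\varrho^2$. In Case II, only the block of degree $p$ is used.

For $\Pi$ and the matrices built from it, the subscript $0$ denotes the value at $\mathcal X'=\mathcal X''=\mathcal X_0$. Thus $\Pi_0$ is the orthogonal projector onto the range of $\Phi=\bigoplus_q\Phi_q$ in Case I, and onto the range of $\Phi_p$ in Case II.

### B. The Localizing Matrices

Let $c\in\mathbb C^K$ be a unit vector. In Case I, define
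$$H(c)=\Pi\big[(E(c)+E(c)^{\mathrm H})\otimes I\big]\Pi+I-\Pi,\qquad J(c)=c\otimes I,$$
where $c$ is regarded as an element of $\Lambda^1$. In Case II, take an orthonormal basis $\omega_1,\dots,\omega_r$ of $c\wedge\Lambda^{p-1}$ and define
$$H(c)=\frac1r\sum_{l=1}^r(\omega_l\otimes I)^{\mathrm H}(I-\Pi)(\omega_l\otimes I),\qquad J(c)=I .$$

The noiseless matrix $H_0(c)$ is Hermitian. Let $n_0(c,t)$ be the number of its eigenvalues of modulus at most $t^\alpha$. Let $P_0(c)$ be the orthogonal projector for the $\mu$ eigenvalues of least modulus. Finally, put
$$\rho_j=\rho(c,c_j),\qquad n(c,t)=\#\{j:\rho_j\le t\}.$$

**Lemma 1.** *There is a constant $\lambda_0>1$ such that the following statements hold for every $c$.*

*(a) For $0<t\le1/\lambda_0$, we have $\mu\,n(c,t/\lambda_0)\le n_0(c,t)\le\mu\,n(c,\lambda_0t)$.*

*(b) If $\rho_i<g_i/2$, then*
$$\Big\|J(c)^{\mathrm H}P_0(c)J(c)-\frac{a_ia_i^{\mathrm H}}{\|a_i\|^2}\Big\|\lesssim\frac{\rho_i}{g_i}.$$

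*Proof:* See Appendix A.

### C. Perturbation of the Resolvent

Define
$$R(c,t)=t^\alpha\big(H(c)-\mathrm i\,t^\alpha I\big)^{-1},$$
$$V(c,t)=\sigma^2\Big(M+Lt^{-2\alpha}+\sum_j\max(\rho_j,t)^{-2\alpha}\Big).$$

**Theorem 1.** *There is a constant $\tau_1>0$ with the following property. Fix $c$ and $0<t\le1/\lambda_0$ with $V(c,t)\le\tau_1$. With probability $1-O(\sigma^{2K+2})$, the matrix $R(c,t)$ exists and*
$$\|R(c,t)-R_0(c,t)\|\lesssim\sqrt{V(c,t)}.\tag{2}$$

*Proof:* See Appendix B.

A bound based on the norm of the noise would require $\sigma^2Mt^{-2\alpha}\ll1$. Theorem 1 replaces the worst inverse gap in this condition by the average inverse gap. From now on, we take $\tau_1\le1$ so small that the bound in (2) is at most $1/10$.

## IV. A Factor Estimate Selection Scheme

The quantity $V(c,t)$ is unknown. The following scheme certifies from the data that it is small and then selects a resolution for each component.

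Let $\lambda=3\lambda_0$, and let $\tau>0$ be a small constant, fixed in Appendix C. Define $t_0$ by
$$\sigma^2Lt_0^{-2\alpha}=\tau .$$
If $\sigma^2M>\tau$ or $t_0>1/\lambda$, return no estimates. Otherwise, let $t_s=2^st_0$ for $s=0,\dots,S$, where $1/(2\lambda)<t_S\le1/\lambda$.

1. Choose a set of $O(t_0^{-(2K-2)})$ unit vectors that is a $(t_0/\lambda)$-net for $\rho$.
2. For each $c$ in the net and each $s$, let $\hat n(c,s)$ be the number of singular values of $R(c,t_s)$ above $1/2$, divided by $\mu$. Set $\hat n(c,s)=\infty$ if the inverse does not exist.
3. Accept $c$ if it passes three tests:
   - (T1) $\sigma^2\sum_s\hat n(c,s)\,t_s^{-2\alpha}\le\tau$.
   - (T2) $\hat n(c,0)\ge1$.
   - (T3) The largest $t_s$ with $\hat n(c,s)\le1$, denoted by $t(c)$, exists and is at least $10\lambda^2t_0$.
4. Keep a maximal set of accepted points with mutual distances above $2\lambda t_0$. If there are more than $d$, keep any $d$ of them.
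5. For each retained $c$, let $\hat P$ project onto the $\mu$ dominant left singular vectors of $R(c,t(c))$. Return $c$ and a dominant eigenvector of $J(c)^{\mathrm H}\hat PJ(c)$.

Since $t_0\ge\sigma$, the scheme uses $O(\sigma^{-(2K-2)}L)$ standard factorizations of matrices of size $O(M)$. It is therefore polynomial in $M$ and $1/\sigma$. The factor $B$ is estimated by applying the scheme to the transposed slices.

## V. Closed-Form rMSFE Bounds

### A. Upper Bound

Let $(\hat c_i,\hat a_i)$ be the returned pair whose direction is closer to $c_i$ than to any other column of $C$. If there is no such pair, or more than one, set both vectors to zero.

**Theorem 2.** *In Cases I and II, for every $\sigma>0$ and every $i$,*
$$\mathbb E\big[\rho(\hat a_i,a_i)^2+\rho(\hat c_i,c_i)^2\big]\lesssim\min(1,\delta_i),$$
*where*
$$\delta_i=\sigma^2\Big(M+\sum_{j\ne i}\rho_{ij}^{-2\alpha}\Big)+\frac{(\sigma^2L)^{1/\alpha}}{g_i^2}.\tag{3}$$

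*Proof:* See Appendix C.

The other components need not be separated from each other, or even identifiable. In Case I, we always have $\delta_i\le(1+L)\varepsilon_i$, and $\delta_i\le2\varepsilon_i$ whenever $g_i^2\ge L/M$.

### B. Lower Bounds

**Theorem 3.** *Let $A$ and $B$ be independent, uniformly distributed matrices with orthonormal columns. The following bounds hold for every estimator $\hat a$, even one that is given $C$.*

*(a) If $M_1=M$, then for every fixed $C$ and every $i$,*
$$\mathbb E\,\rho(\hat a,a_i)^2\ge\min\big(\tfrac13,\tfrac1{216}\varepsilon_i\big).$$

*(b) If $K=2$, the $c_j$ are independent and uniform on the sphere, and $\|\hat a\|=1$, then*
$$\mathbb E\max_i|\hat a^{\mathrm H}a_i|^2\lesssim d^{-1/4}+(\sigma^2d\log d)^{-1/2}.$$

*Proof:* See Appendix D.

Hence, in Case I with $M_1=M$ and $g_i^2\ge L/M$, the minimax error of $a_i$ has order $\min(1,\varepsilon_i)$. The first-order prediction remains attainable, up to a constant, until it saturates.

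The randomness of the noise is essential. The rotation in Appendix D, taken through $\pi/4$, turns $a_i$ by $45^\circ$ but changes $\mathcal X_0$ by only $O(\rho_{ij})$ in Frobenius norm. A guarantee that covers all perturbations of spectral norm $\sigma\sqrt M$ therefore needs $\sigma\sqrt M\lesssim g_i$.

### C. Random Factors

We define $\mathrm{SNR}=d/(\sigma^2M_1M_2K)$. This is the usual per-entry SNR for components of unit power.

**Theorem 4.** *Fix $K$, and let the $c_j$ be independent and uniform on the unit sphere. Let $d\to\infty$ with $d/M_1\to y_1>0$ and $d/M_2\to y_2>0$.*

*(a) Let $K\ge3$, and let $A,B$ be arbitrary $\kappa$-conditioned matrices. For every fixed SNR,*
$$\limsup\ \mathrm{TrMSFE}\le\frac{\Gamma}{\mathrm{SNR}},\tag{4}$$
*where $\Gamma$ depends only on $K,\kappa,y_1,y_2$.*

*(b) Let $K\ge4$. Let $A$ and $B$ have independent $\mathcal{CN}(0,1/M_1)$ and $\mathcal{CN}(0,1/M_2)$ entries, independent of $C$. Suppose that, for some $1\le p\le K-1$,*
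$$y_1<\frac K{p+1},\qquad y_2<\frac K{K-p+1}.\tag{5}$$
*Then (4) holds with $\Gamma$ depending only on $K,y_1,y_2$.*

*(c) Let $K=2$. If $\mathrm{SNR}/\log d\to\infty$, then $\mathrm{TrMSFE}\to0$ for all $\kappa$-conditioned $A,B$. If $\mathrm{SNR}/\log d\to0$ and $A,B$ are as in Theorem 3, the rMSFE of every estimator of $A$ tends to $1$.*

*Proof:* See Appendix E.

For $M_1=M_2$ and $p=K/2$, condition (5) allows every rank ratio below $2K/(K+2)$. This limit equals $4/3$ for four slices and tends to $2$ as $K$ grows. The order $1/\mathrm{SNR}$ in (4) is that of the Cramér–Rao bound when all other components are known.

## VI. Extensions

Suppose that the noise is zero-mean Gaussian with arbitrary known covariance and pseudo-covariance. Let $\sigma^2/2$ be the largest eigenvalue of the joint covariance of its real and imaginary parts. Adding independent Gaussian noise with the complementary covariance produces the model of Section II. Therefore, Theorem 2 applies with this $\sigma$.

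In particular, it applies to real-valued tensors. For uniform real directions, $\mathbb P(\rho_{ij}\le t)\asymp t^{K-1}$. The proof of Theorem 4(a) then gives (4) for $K\ge4$.

## VII. Conclusions

With as few as three complex slices, non-orthogonal CP factors of rank proportional to the dimension can be estimated at constant SNR. With four or more slices, this remains true for ranks that exceed all dimensions. Two slices are not sufficient.

These guarantees concern the estimator of Section IV, and we make no claim that SECSI itself attains them. They assume Gaussian noise of known level and components of comparable strength. The constants depend on $K$ and $\kappa$ and have not been optimized. Whether the factor $L$ in (3) can be removed is left open.

## Appendix A: Proof of Lemma 1

### Case I

The range of $\Phi$ is invariant under $E(c)\otimes I$. Let $\partial$ be the restriction of this operator to that range. Then $H_0(c)$ equals $\partial+\partial^{\mathrm H}$ on the range and the identity on its orthogonal complement.

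We have $\partial=\Phi\,\partial_0\,\Phi^{-1}$, where $\partial_0$ acts as $E(c)$ on each summand $c_j\wedge\Lambda$. This summand has dimension $\mu$, and on it $E(c)=\rho_jE(u)$ for a unit vector $u\perp c_j$. It therefore contributes $\mu/2$ singular values equal to $\rho_j$ and $\mu/2$ zeros.

Since $\partial^2=0$, we have $(\partial+\partial^{\mathrm H})^2=\partial^{\mathrm H}\partial+\partial\partial^{\mathrm H}$, and these two terms have orthogonal ranges. Thus the ordered moduli of the eigenvalues of $\partial+\partial^{\mathrm H}$ agree, within a factor $\kappa^2$, with the numbers $\rho_j$, each repeated $\mu$ times. This proves (a).

For (b), choose a unit multiple $c'$ of $c_i$ with $\|c-c'\|\le\sqrt2\rho_i$. The kernel of $H_0(c')$ has dimension $\mu$, and all other eigenvalues have modulus $\gtrsim g_i$. The kernel splits by degree, because $(\partial+\partial^{\mathrm H})^2$ preserves degrees.

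In degree one, $\partial^{\mathrm H}$ vanishes. Moreover, $\partial\sum_jz_jc_j\otimes a_j=0$ forces $z_j=0$ for $j\ne i$. The degree-one part of the kernel is therefore spanned by $c_i\otimes a_i$, so $J(c')^{\mathrm H}P_0(c')J(c')$ is the projector onto $a_i$. Both $H_0$ and $J$ change by $O(\rho_i)$ between $c'$ and $c$. The Davis–Kahan theorem gives (b).

### Case II

Let $\mathcal W=c\wedge\Lambda^{p-1}$, $D=\mathrm{Diag}(\rho_1,\dots,\rho_d)$, and $h(a)=(a^{\mathrm H}H_0(c)a)^{1/2}$. We claim that
$$h(a)\asymp\min_z\big(\|a-Az\|+\|Dz\|\big),\tag{6}$$
$$\|z\|\lesssim\|Az\|+\|Dz\|.\tag{7}$$

For a unit $\omega\in\mathcal W$, we have $\|(I-P_{c_j})\omega\|\le\rho_j$. Since $\|A\|\lesssim1$, it follows that
$$\big\|\omega\otimes Az-\Phi_p(z_jP_{c_j}\omega)_j\big\|\lesssim\|Dz\|.$$
This gives the upper bound in (6). It also gives (7), because $\Phi_p$ is $\kappa$-conditioned and $\|(z_jP_{c_j}\omega)_j\|\ge\|z\|-\|Dz\|$.

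For the lower bound in (6), write
$$\Pi_0(\omega\otimes a)=\sum_j\varphi_j(\omega)\otimes a_j$$
with linear maps $\varphi_j:\mathcal W\to c_j\wedge\Lambda^{p-1}$. Let $u\in\mathbb C^K$ and $\omega\in\mathcal W$ be unit vectors with $u\wedge\omega=0$. Applying $E(u)\otimes I$ gives
$$\Phi_{p+1}\big(u\wedge\varphi_j(\omega)\big)_j=-(E(u)\otimes I)(I-\Pi_0)(\omega\otimes a).$$
Hence
$$\sum_j\|u\wedge\varphi_j(\omega)\|^2\lesssim h(a)^2.\tag{8}$$

Let $U$ be a uniformly distributed $p$-dimensional subspace containing $c$. Let $\omega_U$ be a unit vector in $\Lambda^pU$, and let $u$ be uniform on the unit sphere of $U$. Consider the positive semidefinite form
$$\varphi\mapsto\mathbb E\|u\wedge\varphi(\omega_U)\|^2$$
on the linear maps $\mathcal W\to\Lambda^p$.

If the form vanishes at $\varphi$, then by continuity $u\wedge\varphi(\omega_U)=0$ for all $U$ and all $u\in U$. Thus $\varphi(\omega_U)=z(U)\omega_U$. The $\omega_U$ span $\mathcal W$, so $\varphi$ maps $\mathcal W$ into itself, and $z(U)$ is one of its finitely many eigenvalues. Since $z(U)$ is continuous on a connected set, it is constant.

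The null space of the form is therefore spanned by the inclusion $\iota:\mathcal W\to\Lambda^p$. By unitary invariance, the least positive eigenvalue of the form does not depend on $c$. Averaging (8), we obtain scalars $z_j$ with
$$\sum_j\|\varphi_j-z_j\iota\|_{\mathrm F}^2\lesssim h(a)^2 .$$
Now $(I-P_{c_j})\varphi_j=0$, whereas $\|(I-P_{c_j})\iota\|_{\mathrm F}^2=\binom{K-2}{p-1}\rho_j^2$. Consequently, $\|Dz\|\lesssim h(a)$. The identity
$$\omega\otimes(a-Az)=(I-\Pi_0)(\omega\otimes a)+\sum_j\big(\varphi_j(\omega)-z_j\omega\big)\otimes a_j$$
gives $\|a-Az\|\lesssim h(a)$. This proves (6).

To prove (a), take $\lambda_0$ large. If $z$ is supported on $\{j:\rho_j\le t/\lambda_0\}$, then (7) gives $\|z\|\lesssim\|Az\|$, and (6) gives $h(Az)\le t\|Az\|$. The min–max principle yields the lower count.

Conversely, let $a\ne0$ satisfy $h(a)\le t\|a\|$. By (6), its distance from $\mathrm{span}\{a_j:\rho_j\le\lambda_0t\}$ is $O(t+1/\lambda_0)\|a\|<\|a\|$. The projection onto this span is therefore injective on the spectral subspace counted by $n_0(c,t)$. This yields the upper count.

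For (b), let $v$ be a unit eigenvector for the least eigenvalue. Then $h(v)\le h(a_i)/\|a_i\|\lesssim\rho_i$. Choose $z$ for $v$ by (6). Since $\rho_j\ge g_i/2$ for $j\ne i$, we get $\|v-z_ia_i\|\lesssim\rho_i/g_i$. ∎

## Appendix B: Proof of Theorem 1

Let $Z_1,\dots,Z_{2K}$ be independent $M\times M$ matrices with independent $\mathcal{CN}(0,2\sigma^2)$ entries. A *word of length $m\ge1$* is a product
$$W=T_0Z_{k_1}T_1\cdots Z_{k_m}T_m$$
with deterministic coefficients $T_l$. Indices may repeat, but no adjoint $Z_k^{\mathrm H}$ occurs.

**Lemma 2.** *Suppose that $\|T_l\|\le b$ and $\|T_l\|_{\mathrm F}\le f$ for all $l$. If $q$ is a positive integer with $mq\le\nu:=f^2/b^2$, then*
$$\mathbb E\|W\|^{2q}\le\nu\,b^{2q}(12\sigma^2f^2)^{mq}.$$

*Proof:* Put $\ell=mq$ and expand $\mathbb E\,\mathrm{tr}(WW^{\mathrm H})^q$ by Wick's formula. Only pairings that match every $Z_k$ with a $Z_k^{\mathrm H}$ contribute. A pairing $\pi$ contributes $(2\sigma^2)^\ell$ times a product of $F(\pi)$ traces of coefficients. Here $F(\pi)$ is the number of cycles of $(1\,2\cdots2\ell)\pi$.

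Every such trace contains at least two coefficients. Indeed, a cycle of length one arises only when adjacent letters are paired, and between these letters stands $T_mT_m^{\mathrm H}$ or $T_0^{\mathrm H}T_0$. A trace of $k\ge2$ coefficients has modulus at most $f^2b^{k-2}=\nu b^k$. There are $2\ell+2q$ coefficients in total, so
$$\mathbb E\,\mathrm{tr}(WW^{\mathrm H})^q\le(2\sigma^2)^\ell b^{2\ell+2q}\sum_\pi\nu^{F(\pi)}.$$

We enlarge the sum to all pairings of $2\ell$ points and use the polynomial identity of Harer and Zagier [20]:
$$\sum_\pi\nu^{F(\pi)}=(2\ell-1)!!\sum_{k=0}^\ell2^k\binom\ell k\binom\nu{k+1}.$$
For $\nu\ge\ell$, we have $0\le\binom\nu{k+1}\le\nu^{\ell+1}/\ell!$. Also $(2\ell-1)!!\le2^\ell\ell!$. The sum is thus at most $6^\ell\nu^{\ell+1}$, which proves the lemma. ∎

**Expansion of $H$.** Write
$$Q=\begin{bmatrix}0&\mathcal K(\mathcal X')\\ \mathcal K(\mathcal X'')^{\mathrm H}&0\end{bmatrix}=Q_0+Y.$$
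The matrices $N_k'$ and $(N_k'')^{\mathrm H}$ are independent and circular. We may therefore regard them as submatrices of $Z_1,\dots,Z_{2K}$. Then $Y$ is a sum of $O(1)$ words of length one whose coefficients are contractions. This is the purpose of using two copies of the data.

The eigenvalues of $Q_0$ are zero or have modulus at least $2\varrho$. If $\|Y\|<\varrho$, then $I-\Pi$ is the upper left block of
$$\sum_{m\ge0}\frac1{2\pi\mathrm i}\oint_{|\zeta|=\varrho}(\zeta-Q_0)^{-1}\big[Y(\zeta-Q_0)^{-1}\big]^m\,\mathrm d\zeta .$$
It follows that $H(c)=H_0(c)+\sum_{m\ge1}\Delta_m$. Here $\Delta_m$ is an integral of words of length $m$, with contractive coefficients, against a deterministic complex measure of total variation at most $\gamma_1^m$. The symbols $\gamma_1,\gamma_2,\gamma_3$ denote constants.

**Expansion of the resolvent.** Put $\eta=t^\alpha$ and $V=V(c,t)$, and define
$$G_0=(H_0(c)-\mathrm i\eta I)^{-1},\qquad G_m=-G_0\sum_{l=1}^m\Delta_lG_{m-l}.$$
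For $m\ge1$, the matrix $G_m$ is an integral of words of length $m$, with total variation at most $(2\gamma_1)^m$. Each coefficient has size $O(M)$. It is either a contraction or a product of contractions with a single factor $G_0$.

We have $\|G_0\|\le1/\eta$. Summing Lemma 1(a) over the dyadic scales $t'=2^kt\le1/\lambda_0$, $k\ge0$, gives
$$\|G_0\|_{\mathrm F}^2\lesssim M+\sum_{t'}n(c,\lambda_0t')\,t'^{-2\alpha}\lesssim V/\sigma^2.$$
Thus we may take $b=1/\eta$ and $f^2=\gamma_2V/\sigma^2$ in Lemma 2. Then $\gamma_2L\le\nu\lesssim M+L$.

For small $\tau_1$, we have $\sigma=e^{-L}$, $M+L\le\sigma^{-2}$, and $\eta\ge\sigma$. Set $m_0=\lceil(K+3)L\rceil$, and take $\gamma_2$ so large that $\nu\ge2m_0$.

For $1\le m\le m_0$, choose $q=\lceil m_0/m\rceil$, so that $m_0\le mq\le2m_0$. Let $x=\gamma_3\sqrt V$ with $\gamma_3$ large. Lemma 2 and Minkowski's inequality give
$$\big(\mathbb E\|G_m\|^{2q}\big)^{1/2q}\le\nu^{1/2q}\eta^{-1}(x/e)^m.$$
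By Markov's inequality and a union bound,
$$\|G_m\|\le x^m/\eta\qquad(0\le m\le m_0),\tag{9}$$
except with probability $m_0\nu e^{-2m_0}\lesssim\sigma^{2K+2}$.

With a failure probability of the same order, the standard Gaussian norm bound gives $\max_k\|Z_k\|\lesssim\sigma\sqrt{M+L}\le\sqrt V$. After enlarging $\gamma_3$ and then decreasing $\tau_1$, we therefore also have $\|Y\|<\varrho$, $\|\Delta_l\|\le x^l$ for all $l$, and $x\le e^{-3}$.

By the recursion for $G_m$,
$$(H(c)-\mathrm i\eta I)\sum_{m=0}^{m_0}G_m=I+\Xi,\qquad \Xi=\sum_{m=0}^{m_0}\ \sum_{l>m_0-m}\Delta_lG_m .$$
Using (9) and $\eta\ge e^{-m_0}$, we obtain
$$\|\Xi\|\le2(m_0+1)x^{m_0+1}/\eta\le x.$$
Hence the inverse exists and equals $\big(\sum_{m\le m_0}G_m\big)(I+\Xi)^{-1}$. It differs from $G_0$ by $O(x/\eta)$, which is (2). ∎

## Appendix C: Proof of Theorem 2

If the scheme stops before Step 1, then $\delta_i\gtrsim1$ and there is nothing to prove.

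Otherwise, call a pair $(c,s)$ *regular* if $c$ is in the net and $V(c,t_s)\le\tau_1$. This is a deterministic property. By a union bound, (2) holds for all regular pairs, except with probability $O(\sigma^4L)\lesssim\sigma^2\le\delta_i$. Since the loss is bounded, it suffices to work on this event.

An eigenvalue $\theta$ of $H_0(c)$ gives the singular value $(1+\theta^2t^{-2\alpha})^{-1/2}$ of $R_0(c,t)$. This exceeds $0.7$ if $|\theta|\le t^\alpha$ and is below $0.32$ if $|\theta|\ge3t^\alpha$. By Weyl's inequality and Lemma 1(a), every regular pair satisfies
$$n(c,t_s/\lambda)\le\hat n(c,s)\le n(c,\lambda t_s).\tag{10}$$

**1) A point that passes (T1) is regular at all scales.** We use downward induction on $s$. For $s=S$, we have $V(c,t_S)\lesssim\sigma^2M+\tau\lesssim\tau$.

Let $s<S$. Columns with $\rho_j>t_S/\lambda$ contribute $O(\sigma^2d)$ to $V(c,t_s)$. For any other column, let $s'>s$ be the least index with $\rho_j\le t_{s'}/\lambda$. Then $\max(\rho_j,t_s)\ge t_{s'}/(2\lambda)$. By (10) at the larger scales,
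$$V(c,t_s)\lesssim\tau+\sigma^2\sum_{s'>s}\hat n(c,s')\,t_{s'}^{-2\alpha}\lesssim\tau .$$
These constants do not depend on $\tau$. We fix $\tau\le\tau_1/4$ so small that $V(c,t_s)\le\tau_1$ follows.

**2) Every accepted point belongs to one component.** Let $c$ be accepted and let $t=t(c)$. By (T2) and (10), some $i$ satisfies $\rho_i\le\lambda t_0$. By (T3), all other columns have $\rho_j>t/\lambda$. Thus
$$g_i\ge0.9\,t/\lambda\ge9\lambda t_0 .$$
If $t<t_S$, maximality of $t$ gives $n(c,2\lambda t)\ge2$, so $g_i\le3\lambda t$. The same bound is immediate for $t=t_S$. Hence $t\asymp g_i$.

Accepted points with the same index $i$ are within $2\lambda t_0$ of each other. Those with different indices are at least $7\lambda t_0$ apart. Step 4 therefore retains exactly one point for each index that has an accepted point, and this point is $\hat c_i$.

**3) Every returned pair is accurate.** Since $\rho_i\le\lambda t_0\le t/(10\lambda)$, Lemma 1(a) shows that $R_0(c,t)$ has $\mu$ singular values above $0.9$. Its remaining singular values are at most $0.6$, by (T3) and (2). Wedin's theorem gives
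$$\|\hat P-P_0(c)\|\lesssim\sqrt{V(c,t)}.$$
We have $\rho_j\ge\rho_{ij}/2$ for $j\ne i$, $t\asymp g_i$, and $\sigma^2Lg_i^{-2\alpha}\le1$. Therefore $V(c,t)\lesssim\delta_i$. Also,
$$\rho_i^2\le(\rho_i/g_i)^2\lesssim(\sigma^2L)^{1/\alpha}/g_i^2\le\delta_i .$$
Lemma 1(b) and the Davis–Kahan theorem now give $\rho(\hat a_i,a_i)^2+\rho(\hat c_i,c_i)^2\lesssim\delta_i$.

**4) Every component with small $\delta_i$ is found.** Suppose that $\delta_i\le\tau_2$, where $\tau_2$ is a sufficiently small constant. Then $t_0\le g_i/(50\lambda^3)$. Choose $c$ in the net with $\rho_i\le t_0/\lambda$. For $j\ne i$, we have $\rho_j\ge\rho_{ij}/2$. Hence
$$V(c,t_s)\le16\tau_2+2\tau\le\tau_1,$$
and (10) holds at all scales. In particular, (T2) holds.

By (10), column $i$ contributes at most $4\tau/(3L)\le4\tau/9$ to the sum in (T1). The other columns together contribute $O(\tau_2)$. Thus (T1) holds.

Finally, there is a scale $t_s\in[10\lambda^2t_0,20\lambda^2t_0)$ with $s\le S$. It satisfies $\lambda t_s<g_i/2$, so $\hat n(c,s)\le1$. Thus (T3) holds, and $c$ is accepted with index $i$.

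A component that is not found therefore has $\delta_i>\tau_2$, and its loss is $2\lesssim\delta_i$. ∎

## Appendix D: Proof of Theorem 3

We condition on $C$ and may assume $\|\hat a\|=1$. Complete $A$ to a Haar unitary matrix with columns $a_1,\dots,a_{M_1}$. Put $z_j=\hat a^{\mathrm H}a_j$ and $u_j=|z_j|^2$, so that $\sum_ju_j=1$.

For distinct $i,j\le d$, move a phase between $b_j$ and $c_j$ to obtain $b_j'$ and $c_j'$ with $c_i^{\mathrm H}c_j'\ge0$. Rotate the pairs $(a_i,a_j)$ and $(b_i,b_j')$ through the same real angle. This preserves the prior and the matrix $a_ib_i^{\mathrm T}+a_jb_j'^{\mathrm T}$. The derivative of $\mathcal X_0$ is
$$\mathcal D_{ij}=(a_j\otimes b_i+a_i\otimes b_j')\otimes(c_i-c_j'),\qquad \|\mathcal D_{ij}\|_{\mathrm F}^2\le4\rho_{ij}^2 .$$
For $j>d$, rotate only $(a_i,a_j)$. Then $\mathcal D_{ij}=a_j\otimes b_i\otimes c_i$, and we set $\rho_{ij}=1$.

For fixed $i$, these derivatives are mutually orthogonal. Given the factors, the scores
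$$s_{ij}=2\sigma^{-2}\,\mathrm{Re}\langle\mathcal D_{ij},\mathcal N\rangle$$
are therefore centered Gaussian variables, independent over $j$, with variances at most $8\rho_{ij}^2/\sigma^2$. Let $\phi$ be a polynomial in the $z_j$ and their conjugates. Invariance of the prior gives
$$\mathbb E\,\dot\phi=-\mathbb E[\phi\,s_{ij}],\tag{11}$$
where $\dot\phi$ is the derivative along the rotation with the data held fixed.

**Part (a).** Take $\phi=\mathrm{Re}(z_iz_j^*)$, so that $\dot\phi=u_j-u_i$. By (11) and the Cauchy–Schwarz inequality,
$$(\mathbb Eu_i-\mathbb Eu_j)^2\le8\rho_{ij}^2\sigma^{-2}\,\mathbb E[u_iu_j].$$
If $\mathbb Eu_i\le2/3$, we are done. Otherwise, $\mathbb Eu_i-\mathbb Eu_j\ge1/3$ for all $j\ne i$, and
$$1-\mathbb Eu_i\ge\sum_{j\ne i}\mathbb E[u_iu_j]\ge\frac{\sigma^2}{72}\sum_{j\le M,\ j\ne i}\rho_{ij}^{-2}\ge\frac{\varepsilon_i}{216}.$$
The last step uses that the sum is at least $M-1\ge M/2$.

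**Part (b).** From now on, all indices are at most $d$. For $i\ne j$, define
$$w_{ij}=\frac{\sigma^2}{8(\rho_{ij}^2+d^{-1/2})},\qquad W_i=\sum_{j\ne i}w_{ij}.$$
Let $W=\min_iW_i$ and $w=\sigma^2\sqrt d/8$, so that $w_{ij}\le w$.

Take $\phi=u_i\mathrm{Re}(z_iz_j^*)$. Then $\dot\phi\le3u_iu_j-u_i^2$, so (11) gives
$$\mathbb Eu_i^2\le3\,\mathbb E[u_iu_j]+\mathbb E\big[u_i^{3/2}u_j^{1/2}|s_{ij}|\big].$$
Multiply by $w_{ij}/W_i$ and sum over $j$ and $i$. Put
$$\Theta=\mathbb E\sum_iu_i^2,\qquad \xi_i=W_i^{-2}\sum_{j\ne i}w_{ij}^2s_{ij}^2 .$$
The Cauchy–Schwarz inequality, together with $\sum_iu_i^{3/2}\le(\sum_iu_i^2)^{1/2}$, yields
$$\Theta\le3w/W+\Theta^{1/2}\big(\mathbb E\max_i\xi_i\big)^{1/2}.$$
Hence $\Theta\le6w/W+\mathbb E\max_i\xi_i$.

Each $\xi_i$ is a weighted sum of independent $\chi_1^2$ variables. The weights sum to at most $1/W$, and each is at most $v=w/W^2$. Therefore $\mathbb Ee^{\xi_i/(4v)}\le e^{1/(2vW)}$, and Jensen's inequality gives $\mathbb E\max_i\xi_i\le2/W+4v\log d$. Thus
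$$\Theta\le\frac{6w}W+\frac2W+\frac{4w\log d}{W^2}.\tag{12}$$

For $K=2$ and given $c_i$, the $\rho_{ij}^2$ are independent and uniform on $[0,1]$. The variables $(\rho_{ij}^2+d^{-1/2})^{-1}$ are bounded by $\sqrt d$ and have mean at least $\frac12\log d$. By Chernoff's bound, $W\gtrsim\sigma^2d\log d$ except with probability $O(1/d)$. On this event, (12) gives
$$\Theta\lesssim d^{-1/2}+(\sigma^2d\log d)^{-1}.$$
Since $\mathbb E\max_iu_i\le\Theta^{1/2}$, averaging over $C$ proves (b). ∎

## Appendix E: Proof of Theorem 4

The column norms are comparable, so each rMSFE is $O\big(d^{-1}\sum_i\mathbb E\min(1,\delta_i)\big)$ by Theorem 2. For uniform directions,
$$\mathbb P(\rho_{ij}^2\le u)=u^{K-1},\qquad \mathbb P(g_i^2\le u)\le d\,u^{K-1}.$$
For $K\ge\alpha+2$, it follows that $\mathbb E\rho_{ij}^{-2\alpha}=(K-1)/(K-1-\alpha)$ and $\mathbb Eg_i^{-2}\lesssim d^{1/(K-1)}$. Therefore
$$\mathbb E\,\delta_i\lesssim\sigma^2M+(\sigma^2L)^{1/\alpha}d^{1/(K-1)}.\tag{13}$$
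At fixed SNR, $\sigma^2$ is of order $1/d$. The first term in (13) is then of order $1/\mathrm{SNR}$, and the second tends to zero.

**Part (a).** Apply (13) with $\alpha=1$ to the tensor and to its transpose.

**Part (b).** By (13) with $\alpha=2$, it suffices to show that Case II holds, with a fixed $\kappa$, with probability tending to one. The transposed tensor satisfies (5) with $K-p$ in place of $p$, so the same argument covers $B$.

We use the following consequence of [21, Theorem 1.2]. Let $Y=Y_0+\sum_l\xi_lY_l$ be Hermitian of size $D$, with deterministic Hermitian $Y_l$ and independent real standard Gaussian $\xi_l$. Obtain $Y_{\rm free}$ by replacing the $\xi_l$ with free standard semicircular elements. Let $s^2=\|\sum_{l\ge1}Y_l^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Y$. With probability at least $1-e^{-x^2}$, every eigenvalue of $Y$ is within
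$$O\big(\sqrt{sv}\,(\log D)^{3/4}+vx\big)\tag{14}$$
of the spectrum of $Y_{\rm free}$.

Condition on $C$, and let $q\in\{p,p+1\}$. Write $\Phi_q=\sum_{m,j}\xi_{mj}T_{mj}$, where the $\xi_{mj}$ are standard complex Gaussian variables and
$$T_{mj}(\omega_l)_l=M_1^{-1/2}\,\omega_j\otimes e_m .$$
Then
$$\sum_{m,j}T_{mj}^{\mathrm H}T_{mj}=I,\qquad \sum_{m,j}T_{mj}T_{mj}^{\mathrm H}=\frac1{M_1}\sum_jP_{c_j}\otimes I .$$
On $\Lambda^q$, we have $\mathbb EP_{c_j}=(q/K)I$. By the law of large numbers, the norm $y$ of the second sum tends in probability to $y_1q/K<1$.

In the free model, $\xi_{mj}$ becomes a circular element. These elements can be realized as $\ell_{mj}+\ell_{mj}'^{\,\mathrm H}$, where the $\ell_{mj}$ and $\ell_{mj}'$ are isometries with mutually orthogonal ranges. Thus $\Phi_{q,\rm free}$ is the sum of an isometry and an operator of norm $\sqrt y$. Its singular values lie in $[1-\sqrt y,\,1+\sqrt y]$.

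Apply (14) to
$$Y=\begin{bmatrix}I&\Phi_q^{\mathrm H}\\ \Phi_q&0\end{bmatrix}.$$
The $T_{mj}$ are orthogonal in the Frobenius inner product, with squared norms $O(1/M_1)$. Hence $v=O(M_1^{-1/2})$ and $s=O(1)$, so (14) tends to zero for $x=\log d$.

By the Schur complement, a number $\theta>0$ is in the spectrum of $Y$ exactly when $\theta(\theta-1)$ is in the spectrum of $\Phi_q^{\mathrm H}\Phi_q$. This forces $\theta\ge1$. The same statements hold in the free model. Therefore, with probability tending to one, $\Phi_q$ is injective and its singular values lie within $o(1)$ of $[1-\sqrt y,\,1+\sqrt y]$.

For $\Psi_p$, the projector $P_{c_j}$ is replaced by $I-P_{c_j}$ on $\Lambda^{p-1}$. The limit of $y$ is then $y_2(K-p+1)/K<1$, and the same argument applies. This establishes Case II.

**Part (c).** Put $x=\sigma^2Ld$. For $K=2$, we have
$$\sum_{j\ne i}\mathbb E\min(1,\sigma^2/\rho_{ij}^2)\lesssim x,\qquad \mathbb E\min(1,\sigma^2L/g_i^2)\le2\sqrt x .$$
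The second bound follows by splitting at $g_i^2=\sigma^2L/\sqrt x$. If $\mathrm{SNR}/\log d\to\infty$, then $x\to0$ and $\sigma^2M\to0$, so the error tends to zero.

If $\mathrm{SNR}/\log d\to0$, then $\sigma^2d\log d\to\infty$. Normalize the columns $\hat a_l$ of any estimator. Its rMSFE is at least
$$1-\frac1d\sum_l\mathbb E\max_i|\hat a_l^{\mathrm H}a_i|^2,$$
which tends to $1$ by Theorem 3(b). ∎
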